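# ITERATIVE ALGORITHMS FOR GENERALIZED VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS IN STRICTLY CONVEX, UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Yao and Zhu approximated, in Hilbert spaces, a common solution of two variational inequalities and the fixed point problem of a uniformly Lipschitz asymptotically pseudocontractive operator. We give a strongly convergent algorithm for this problem, when it is solvable, on convex sunny nonexpansive retracts of any strictly convex, uniformly smooth Banach space. After a change of variable, the operators of the variational inequalities need only be continuous and accretive. The asymptotically pseudocontractive operator need only be uniformly continuous, and no asymptotic regularity is assumed. The theorem fails in every uniformly smooth space that is not strictly convex. For uniformly Lipschitz operators and nonexpansive forward steps, we also extend the original algorithm, with suitable parameters, to $L^p$, $1<p<4$.

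**Keywords:** Variational inequality, accretive operator, fixed point, asymptotically pseudocontractive operator, uniformly smooth Banach space.

**MSC2020:** 47H06, 47H09, 47H10, 47J20, 47J25.

## 1. Introduction

Let $E$ be a real uniformly smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Given $f:C\to E$ and $\varphi:C\to C$, the generalized variational inequality asks for $x^\dagger\in C$ with
$$\langle f(x^\dagger),J(\varphi(x)-\varphi(x^\dagger))\rangle\ge0,\quad\forall x\in C.\tag{1}$$
We write $Sol(C,f,\varphi)$ for its solution set. For $\varphi=I$ it becomes
$$\langle f(x^\dagger),J(x-x^\dagger)\rangle\ge0,\quad\forall x\in C,\tag{2}$$
with solution set $Sol(C,f)$. In Hilbert spaces (1) goes back to Noor [11], and in Banach spaces (2) was studied in [1]. Given also $g:C\to E$ and $S:C\to C$, we seek $\tilde x$ such that
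$$\tilde x\in Sol(C,f,\varphi)\quad\text{and}\quad\varphi(\tilde x)\in Sol(C,g)\cap Fix(S).\tag{3}$$

Yao and Zhu [22, Theorem 3.1] proved strong convergence of a viscosity algorithm for (3) in Hilbert spaces. They take $f$ inverse strongly $\varphi$-monotone, and $S$ uniformly Lipschitz and $k_n$-asymptotically pseudocontractive with $\sum(k_n-1)<\infty$. Their $g$ is $L_1$-Lipschitz and relaxed $(\gamma,\varrho)$-cocoercive with $\varrho>\gamma L_1^2+\frac12$. This makes $g$ strongly monotone, so that (3) has at most one solution.

Asymptotically pseudocontractive operators were introduced by Schu [14]. Their Hilbert space theory, including [21, 22], relies on Zhou's demiclosedness principle [23]. The Banach space results known to us need further hypotheses. Chidume and Zegeye [4] assume uniform asymptotic regularity and, for strong convergence, restrict the uniform Lipschitz constant. Wang and Xia [17] use a weakly sequentially continuous duality mapping, which $L^p[0,1]$ lacks for $p\ne2$. Even for asymptotically nonexpansive operators, the convergence theorem of Lim and Xu [9] in uniformly smooth spaces assumes $\|x_n-Sx_n\|\to0$. Shioji and Takahashi [15] avoid that assumption by using uniform convexity.

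Our purpose is to solve (3) without these hypotheses. Suppose that (3) is solvable, that $C$ is a sunny nonexpansive retract of $E$, and that $\varphi$ is a bijection with Lipschitz inverse. We prove the following.

- If $E$ is strictly convex, $f\circ\varphi^{-1}$ and $g$ are continuous and accretive, and $S$ is uniformly continuous and asymptotically pseudocontractive, then a new algorithm converges strongly to the viscosity solution of (3) (Theorem 3.1).
- Strict convexity is necessary for this statement (Theorem 3.2). It is not needed for the fixed point problem alone, where we also prove existence on bounded sets (Corollary 3.1).
- For nonexpansive forward steps and uniformly Lipschitz $S$, the algorithm of [22] itself converges under suitable parameter conditions (Theorem 3.3). This contains [22, Theorem 3.1] and applies in $L^p$, $1<p<4$.

The main idea is to penalize two consecutive powers of $S$ with very different weights. Some choice of weights produces an approximate fixed point of $S$, but we cannot say which, so the algorithm averages over all choices. In a step that makes almost no progress, smoothness forces the averaged points to have almost the same image under $J$, relative to the solution. One good choice is therefore enough.

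## 2. Preliminaries

Uniform smoothness means that $\rho_E(t)/t\to0$ as $t\downarrow0$, where
$$\rho_E(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|\le t\}.$$
We use the following standard facts (see [6]). The space $E$ is reflexive, and every nonexpansive self-map of a nonempty bounded closed convex subset has a fixed point. The mapping $J$ is single-valued, homogeneous and uniformly continuous on bounded sets, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{4}$$

For a free ultrafilter $\mathcal U$ on $\mathbb N$, the ultrapower $\widetilde E$ consists of the classes $[x_n]$ of bounded sequences, with norm $\lim_{\mathcal U}\|x_n\|$. It is uniformly smooth, and $\langle[x_n],J[y_n]\rangle=\lim_{\mathcal U}\langle x_n,Jy_n\rangle$. The classes of bounded sequences in $C$ form a closed convex set $\widetilde C$. A uniformly continuous self-map of $C$ induces one of $\widetilde C$, which we denote by the same letter.

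Let $K\subset D$ with $D$ convex. A map $P:D\to K$ is a sunny nonexpansive retraction if and only if ([2])
$$\langle x-Px,J(v-Px)\rangle\le0,\quad\forall x\in D,\ v\in K.\tag{5}$$
Adding two instances of (5) gives
$$\|Px-Py\|^2\le\langle x-y,J(Px-Py)\rangle.\tag{6}$$

An operator $G:C\to E$ is called

- accretive if $\langle Gx-Gy,J(x-y)\rangle\ge0$ for all $x,y\in C$;
- strictly accretive if this inequality is strict whenever $x\ne y$.

Accretivity of a multi-valued operator $A$ is defined in the same way. It is $m$-accretive if, in addition, $I+\lambda A$ is onto for all $\lambda>0$.

An operator $S:C\to C$

- is uniformly $L$-Lipschitz if every $S^n$, $n\geq1$, is $L$-Lipschitz;
- is $k_n$-asymptotically pseudocontractive if $1\le k_n\to1$ and $\langle S^nx-S^ny,J(x-y)\rangle\le k_n\|x-y\|^2$ for all $n,x,y$;
- satisfies *condition (A)* if there are integers $m_n\ge0$ and numbers $0\le\varepsilon_n\to0$ such that, for all $n,x,y$,
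$$\langle S^mx-S^my,J(x-y)\rangle\le(1+\varepsilon_n)\|x-y\|^2,\quad m\in\{m_n,m_n+1\}.\tag{7}$$

Asymptotically pseudocontractive operators satisfy (A) with $m_n=n$ and $\varepsilon_n=\max\{k_n,k_{n+1}\}-1$. Pseudocontractions satisfy it with $m_n=0$ and $\varepsilon_n=0$.

**Lemma 2.1** ([5]). *If $\Phi:C\to C$ is continuous and $\langle\Phi x-\Phi y,J(x-y)\rangle\le\theta\|x-y\|^2$ for some $\theta<1$ and all $x,y\in C$, then $\Phi$ has a unique fixed point.*

**Lemma 2.2** ([8]). *If $A$ is $m$-accretive, $G:\overline{dom(A)}\to E$ is continuous and $A+G$ is accretive, then $A+G$ is $m$-accretive.*

Suppose that $Q:E\to C$ is a sunny nonexpansive retraction. For $y\in C$, consider the cone $N(y)=\{w\in E:\langle w,J(v-y)\rangle\le0\ \forall v\in C\}$. The operator $N$ is accretive and $x-Qx\in N(Qx)$, so $N$ is $m$-accretive.

Let $G:C\to E$ be continuous and accretive, and let $\lambda>0$. By Lemma 2.2, for each $x$ there is $y=R_{\lambda G}x\in C$ with $x-y-\lambda Gy\in N(y)$, that is, $y=Q(x-\lambda Gy)$. Any two such pairs satisfy
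$$\|y-y'\|^2+\lambda\langle Gy-Gy',J(y-y')\rangle\le\langle x-x',J(y-y')\rangle.\tag{8}$$
Thus $R_{\lambda G}$ is single-valued and satisfies (6). Clearly $Fix(R_{\lambda G})=Sol(C,G)$.

**Lemma 2.3** ([12, 19]). *Let $H:C\to C$ be nonexpansive with a fixed point, and let $\psi:C\to C$ be a contraction. As $t\downarrow0$, the solution of $p_t=t\psi(p_t)+(1-t)Hp_t$ converges strongly to the unique $p\in Fix(H)$ satisfying $\langle\psi(p)-p,J(v-p)\rangle\le0$ for all $v\in Fix(H)$.*

For a bounded sequence $\mathbf y=\{y_j\}\subset C$ and a free ultrafilter $\mathcal U$, put $r_{\mathbf y}(x)=\lim_{\mathcal U}\|y_j-x\|$. The next two lemmas are known in substance, and we prove the forms that we need. Lemma 2.4 combines the minimization method of [12, 16] with a normal structure estimate. Lemma 2.5 is a variant of the lemmas of [10, 13].

**Lemma 2.4.** (i) *The function $r_{\mathbf y}$ attains its minimum on $C$, and each minimizer $z$ satisfies*
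$$\lim_{\mathcal U}\langle x-z,J(y_j-z)\rangle\le0,\quad\forall x\in C.$$
*If $R:C\to C$ is nonexpansive and $\|y_j-Ry_j\|\to0$, then some minimizer is fixed by $R$.*

(ii) *There is $\lambda_E<1$, depending only on $E$, such that the weak $\mathcal U$-limit $\bar y$ of $\mathbf y$ satisfies $r_{\mathbf y}(\bar y)\le\lambda_E\lim_{\mathcal U}r_{\mathbf y}(y_j)$.*

*Proof.* (i) The function $r_{\mathbf y}$ is continuous, convex and coercive. Its minimizers therefore form a nonempty bounded closed convex set. This set is $R$-invariant, so it contains a fixed point of $R$. For $z_t=z+t(x-z)$, (4) gives
$$r_{\mathbf y}(z_t)^2\le r_{\mathbf y}(z)^2-2t\lim_{\mathcal U}\langle x-z,J(y_j-z_t)\rangle.$$
Use minimality, divide by $t$, and let $t\downarrow0$.

(ii) We may assume $\bar y=0$ and $r_{\mathbf y}(0)=1$. Take limits along $\mathcal U$, first in $i$ and then in $j$. Both $\langle y_i,Jy_j\rangle$ and $\langle y_j,Jy_i\rangle$ tend to $0$, and $d=\lim_j\lim_i\|y_j-y_i\|\ge1$. Let $t>0$. Pairing with $Jy_j$ and $-Jy_i$, respectively, gives
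$$\lim_j\lim_i\|(y_j-y_i)\pm t(y_j+y_i)\|\ge1+t.$$
Hence $1+t\le d(1+\rho_E(2t))$. Choose $t$ with $\rho_E(2t)<t$ and put $\lambda_E=(1+\rho_E(2t))/(1+t)$. □

**Lemma 2.5.** *Let $a_n\ge0$, $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$. Then $\mathcal N=\{n:a_{n+1}\ge a_n-\gamma_n\}$ is infinite. If $\limsup_{n\in\mathcal N}\delta_n\le0$, then $a_n\to0$.*

*Proof.* The first claim follows from $\sum\gamma_n=\infty$. Fix $\epsilon\in(0,1)$. For large $n$, whether or not $n\in\mathcal N$, the inequality $a_n\ge2\epsilon$ implies $a_{n+1}\le a_n-\epsilon\gamma_n$, and $a_n<2\epsilon$ implies $a_{n+1}<2\epsilon$. So $a_n<2\epsilon$ eventually. □

We now turn to the new ingredients. For the rest of this section, $S:C\to C$ is uniformly continuous and satisfies (A), $T_n=S^{m_n}$, and $W:C\to C$ is nonexpansive.

Let $s\in C$ and $a,b,c\ge0$ with $(a+b)\varepsilon_n\le\frac12$. Apply Lemma 2.1 to
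$$\Phi y=\frac{s+aT_ny+bST_ny+cWy}{1+a+b+c}.$$
This gives a unique $y=Y_n(s;a,b,c)\in C$ such that
$$y+a(y-T_ny)+b(y-ST_ny)+c(y-Wy)=s.\tag{9}$$
By (7), every $v\in C$ satisfies
$$\begin{aligned}\langle y-s+c(y-Wy),J(y-v)\rangle\le{}&(a+b)\varepsilon_n\|y-v\|^2\\&+\big(a\|v-T_nv\|+b\|v-ST_nv\|\big)\|y-v\|.\end{aligned}\tag{10}$$
Since $I-W$ is accretive, it follows that
$$\|y-v\|\le\big(1+2(a+b)\varepsilon_n\big)\|s-v\|\le2\|s-v\|,\quad\forall v\in Fix(S)\cap Fix(W).\tag{11}$$

Two consecutive powers were used by Kirk [7] for eventually nonexpansive operators, and ultrapowers were applied to asymptotically nonexpansive operators in, for example, [18]. Both devices enter the following key lemma.

**Lemma 2.6.** *Suppose that $C$ is bounded or $Fix(S)\cap Fix(W)\ne\emptyset$. Let $\{s_n\}\subset C$ be bounded and let $\mathcal U$ be a free ultrafilter. There is $M>0$ with the following property. For all $b>0$ and $c\ge0$ there is an integer $a\ge1$ such that $y_n=Y_n(s_n;a,b,c)$ satisfies*
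$$\lim_{\mathcal U}\|y_n-Sy_n\|<M(1+c)/b.$$

*Proof.* By (11), or by boundedness of $C$, all points $y=Y_n(s_n;a,b,c)$ lie in one bounded set. Choose $M>0$ with $\|y-s_n\|\le M/2$ and $\|y-Wy\|\le M/2$ for all of them. Fix $b,c$ and write $y_{n,a}=Y_n(s_n;a,b,c)$. For each $a$ this is defined for all large $n$.

Put $R_n=Y_n(\cdot\,;1,0,0)$ for large $n$. By (7), (9) and (10), $R_n$ is $(1-\varepsilon_n)^{-1}$-Lipschitz and
$$(1-\varepsilon_n)\|v-R_nv\|\le\|v-T_nv\|,\qquad R_nv-T_nR_nv=v-R_nv.$$
Hence $R[v_n]=[R_nv_n]$ defines a nonexpansive self-map of $\widetilde C$. Its fixed point set $Z$ consists exactly of the classes having a representative $\{v_n\}\subset C$ with $\lim_{\mathcal U}\|v_n-T_nv_n\|=0$. Since $S$ is uniformly continuous and commutes with $T_n$, we have $S(Z)\subset Z$.

As $C$ is convex, uniform continuity gives $\ell$ with $\|Sx-Sx'\|\le\ell(1+\|x-x'\|)$ on $C$. In particular,
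$$\|y-ST_ny\|\le\|y-Sy\|+\ell+\ell\|y-T_ny\|.$$
By (9), $(a-b\ell)\|y_{n,a}-T_ny_{n,a}\|$ is therefore bounded above, independently of $n$ and $a$. For integers $a>b\ell$, put $y_a=[y_{n,a}]$, $y_a'=[ST_ny_{n,a}]$ and $s=[s_n]$. Then
$$\|y_a-Ry_a\|\to0\quad\text{and}\quad\|y_a'-Sy_a\|\to0\qquad(a\to\infty).$$

Let $v\in Z$, with a representative $\{v_n\}$ as above. Pair (9) with $J(y_{n,a}-v_n)$, use (7) for $T_n$, and take the limit along $\mathcal U$. This gives
$$\langle y_a-s+b(y_a-y_a')+c(y_a-Wy_a),J(y_a-v)\rangle\le0.\tag{12}$$
Since $[ST_nv_n]=Sv$, inequality (7) for $ST_n$ gives
$$\langle y_a-y_a',J(y_a-v)\rangle\ge\langle v-Sv,J(y_a-v)\rangle.$$
Combining these two inequalities with the accretivity of $I-W$, we obtain
$$\|y_a-v\|^2\le\langle(s-v)+b(Sv-v)+c(Wv-v),J(y_a-v)\rangle.\tag{13}$$

Apply Lemma 2.4(i) in $\widetilde E$ to the sequence $\{y_a\}$ and the map $R$. It provides a minimizer $z\in Z$. Take $v=z$ in (13), and use the inequality of Lemma 2.4(i) with $x=s$, $Sz$ and $Wz$. The right side of (13) then has a nonpositive ultralimit in $a$. So a subsequence of $\{y_a\}$ converges strongly to $z$.

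Now take $v=Sz\in Z$ in (12) and pass to the limit along this subsequence. We get
$$b\|z-Sz\|\le\|z-s\|+c\|z-Wz\|\le M(1+c)/2.$$
Every sufficiently large $a$ in the subsequence has the required property. □

Let $\mathcal A$ denote the set of bounded sequences $\{v_i\}\subset C$ with $\|v_i-Sv_i\|\to0$.

**Lemma 2.7.** *Suppose that $C$ is bounded or $Fix(S)\ne\emptyset$. Then $Fix(S)\neq\emptyset$, and there is a sunny nonexpansive retraction $P:C\to Fix(S)$ such that*
$$\limsup_{i\to\infty}\langle u-Pu,J(v_i-Pu)\rangle\le0,\quad\forall u\in C,\ \{v_i\}\in\mathcal A.\tag{14}$$

*Proof.* Fix $\mathcal U$. We first associate a sequence $\mathbf y(u)=\{y_j\}\in\mathcal A$ with each $u\in C$. Apply Lemma 2.6 with $W=I$, $s_n=u$, $b=j$ and $c=0$. We find $a_j$ and $n_j$ such that $(a_j+j)\varepsilon_{n_j}\le1/(2j)$ and $y_j=Y_{n_j}(u;a_j,j,0)$ satisfies $\|y_j-Sy_j\|<M/j$.

Let $\mathbf v=\{v_i\}\in\mathcal A$. Uniform continuity gives $\|v_i-S^mv_i\|\to0$ for each fixed $m$. Hence (10) yields
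$$\limsup_{j\to\infty}\limsup_{i\to\infty}\langle y_j-u,J(y_j-v_i)\rangle\le0.\tag{15}$$
Since $\|y_j-v_i\|^2\le\langle y_j-u,J(y_j-v_i)\rangle+\|u-v_i\|\|y_j-v_i\|$, we deduce
$$\lim_{\mathcal U}r_{\mathbf v}(y_j)\le r_{\mathbf v}(u),\quad\forall\mathbf v\in\mathcal A.\tag{16}$$

Next we adapt the iteration of centers used in [3, 9]. Given $u_0\in C$, define recursively $\mathbf y^k=\mathbf y(u_k)$, and let $u_{k+1}$ be the weak $\mathcal U$-limit of $\mathbf y^k$. Put $d_k=r_{\mathbf y^k}(u_k)$. Weak lower semicontinuity and (16) give
$$\|u_{k+1}-x\|\le r_{\mathbf y^k}(x)\quad(x\in C),\qquad r_{\mathbf v}(u_{k+1})\le r_{\mathbf v}(u_k)\quad(\mathbf v\in\mathcal A).$$
Using the first inequality, (16), Lemma 2.4(ii) and (16) again, we find
$$d_{k+1}\le\lim_{\mathcal U}r_{\mathbf y^k}(y_j^{k+1})\le r_{\mathbf y^k}(u_{k+1})\le\lambda_E\lim_{\mathcal U}r_{\mathbf y^k}(y_j^k)\le\lambda_Ed_k.$$
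As $\|u_{k+1}-u_k\|\le d_k$, the sequence $\{u_k\}$ converges to some $z$, and $r_{\mathbf y^k}(z)\to0$. So there are points $y$ arbitrarily near $z$ with $\|y-Sy\|$ arbitrarily small, whence $Sz=z$. Moreover, $r_{\mathbf v}(z)\le r_{\mathbf v}(u_0)$ for all $\mathbf v\in\mathcal A$. Starting from a minimizer $u_0$, we see that each $r_{\mathbf v}$, $\mathbf v\in\mathcal A$, attains its minimum over $C$ at a fixed point of $S$.

Finally, let $u\in C$ and $\mathbf y=\mathbf y(u)$, and let $Pu=z\in Fix(S)$ minimize $r_{\mathbf y}$. We have
$$\|y_j-z\|^2=\langle y_j-u,J(y_j-z)\rangle+\langle u-z,J(y_j-z)\rangle.$$
Both terms have nonpositive $\mathcal U$-limits, by (15) with $v_i=z$ and by Lemma 2.4(i). Thus a subsequence of $\mathbf y$ converges to $z$. Passing to the limit in (15) gives (14). For constant sequences, (14) is (5). □

**Lemma 2.8.** *Suppose that $Fix(S)\cap Fix(W)\ne\emptyset$. Let $\psi:C\to C$ be a contraction, and let $p$ be the point given by Lemma 2.3 for $H=PW$. If $\{v_i\}\in\mathcal A$ and*
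$$\limsup_{i\to\infty}\langle v_i-Wv_i,J(v_i-v)\rangle\le0,\quad\forall v\in Fix(S),\tag{17}$$
*then $\limsup_{i\to\infty}\langle\psi(p)-p,J(v_i-p)\rangle\le0$.*

*Proof.* Fix $x\in C$ and write
$$v_i-Hx=(v_i-Wv_i)+(Wv_i-Wx)+(Wx-PWx).$$
Pairing with $J(v_i-Hx)$ and using (17) and (14), we get $\|v_i-Hx\|\le\|v_i-x\|+o(1)$. Therefore
$$\langle x-Hx,J(v_i-x)\rangle=\langle v_i-Hx,J(v_i-x)\rangle-\|v_i-x\|^2\le o(1).$$
For $x=p_t$ we have $x-Hx=\frac t{1-t}(\psi(p_t)-p_t)$. Hence $\limsup_i\langle\psi(p_t)-p_t,J(v_i-p_t)\rangle\le0$. Let $t\downarrow0$ and use the uniform continuity of $J$ on bounded sets. □

## 3. Main results

Let $E$ be a real uniformly smooth Banach space, and let $C$ be a nonempty closed convex subset admitting a sunny nonexpansive retraction $Q:E\to C$. In a Hilbert space every such $C$ admits one, namely $P_C$. We impose the following conditions.

(C1): $h:C\to C$ is $\kappa$-Lipschitz;

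(C2): $\varphi:C\to C$ is onto and $\|\varphi(x)-\varphi(y)\|\ge\sigma\|x-y\|$ on $C$, where $\sigma>\kappa$;

(C3): $F=f\circ\varphi^{-1}:C\to E$ is continuous and accretive;

(C4): $g:C\to E$ is continuous and accretive;

(C5): $S:C\to C$ is uniformly continuous and satisfies (A).

Let $\Delta$ be the solution set of (3). Fix $\beta,\tau>0$ and $\eta\in(0,1)$, put $W=R_{\tau g}R_{\beta F}$, and define $Y_n$ by (9). Let $\alpha_n\in(0,1]$ and $e_n\ge0$, and let $N_n\ge0$ be integers with $4N_n^2\varepsilon_n\le1$. The last inequality ensures that all points below are defined.

**Algorithm 3.1.** *Choose $x_0\in C$. For $n\ge0$, compute*
$$\begin{cases}s_n=\alpha_nh(x_n)+(1-\alpha_n)\varphi(x_n),\\[2pt] t_n=s_n+\displaystyle\sum_{a,c=1}^{N_n}2^{-a-c}\big(Y_n(s_n;a,c^2,c)-s_n\big),\\[2pt] w_n\in C\ \text{ with }\ \|w_n-t_n\|\le e_n,\\[2pt] \varphi(x_{n+1})=(1-\eta)\varphi(x_n)+\eta w_n.\end{cases}\tag{18}$$

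**Theorem 3.1.** *Assume (C1)–(C5), $\Delta\ne\emptyset$, and*

(r1): $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(r2): $(\varepsilon_n+e_n)/\alpha_n\to0$ *and* $N_n\to\infty$;

(r3): *$E$ is strictly convex, or $g$ is strictly accretive, or $f=g=0$.*

*Then the sequence $\{x_n\}$ given by (18) converges strongly to the unique $\tilde x\in\Delta$ satisfying*
$$\langle h(\tilde x)-\varphi(\tilde x),J(\varphi(x)-\varphi(\tilde x))\rangle\le0,\quad\forall x\in\Delta.\tag{19}$$

*Proof.* Put $z_n=\varphi(x_n)$, $\psi=h\circ\varphi^{-1}$ and $\mu=1-\kappa/\sigma$. Then $\psi$ is a contraction with constant $1-\mu$, and
$$\Omega:=\varphi(\Delta)=Fix(R_{\beta F})\cap Fix(R_{\tau g})\cap Fix(S).$$

*Step 1. Identification of the limit.* Let $P$ be as in Lemma 2.7. We claim that $Fix(PW)=\Omega$. The inclusion $\supset$ is clear. Let $x=PWx$ and $v\in\Omega$, and put $x'=R_{\beta F}x$ and $x''=R_{\tau g}x'$. Then $x=Px''$, so $x,x',x''$ are at the same distance from $v$.

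Suppose that $E$ is strictly convex. By (6), $\|(x-v)+(x'-v)\|\ge2\|x'-v\|$, which forces $x'=x$. Likewise $x''=x'$, and so $x\in\Omega$. If $g$ is strictly accretive, (8) forces $x''=v$, and so $x=v$. If $f=g=0$, then $W=I$. This proves the claim.

Lemma 2.3 now shows that (19) has a unique solution $\tilde x$, and that $p=\varphi(\tilde x)$ is the point in Lemma 2.8. Set
$$d_n=\|z_n-p\|,\qquad\Lambda(x)=\langle\psi(p)-p,J(x-p)\rangle.$$

*Step 2. A recursive inequality.* From (18) and (4),
$$\begin{aligned}\|s_n-p\|&\le(1-\mu\alpha_n)d_n+\alpha_n\|\psi(p)-p\|,\\ \|s_n-p\|^2&\le(1-\mu\alpha_n)d_n^2+2\alpha_n\Lambda(s_n).\end{aligned}\tag{20}$$
The point $t_n$ is a convex combination of $s_n$ and the points $Y_n(s_n;a,c^2,c)$. Since $\sum_{a,c\ge1}2^{-a-c}(a+c^2)=8$, (11) gives
$$\|w_n-p\|\le(1+16\varepsilon_n)\|s_n-p\|+e_n.$$
By (r2), for large $n$,
$$d_{n+1}\le(1-\eta\mu\alpha_n/2)d_n+\eta\alpha_n(2\|\psi(p)-p\|+1).$$
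Thus $\{z_n\}$ and $\{s_n\}$ are bounded, and $\|w_n-p\|^2\le\|s_n-p\|^2+o(\alpha_n)$. Convexity of $\|\cdot\|^2$ and (20) yield
$$d_{n+1}^2\le(1-\gamma_n)d_n^2+\gamma_n\delta_n,\qquad\gamma_n=\eta\mu\alpha_n,\quad\delta_n=\tfrac2\mu\Lambda(s_n)+o(1).\tag{21}$$
Let $\mathcal N=\{n:d_{n+1}^2\ge d_n^2-\gamma_n\}$ and $\xi=\limsup_{n\in\mathcal N}\Lambda(s_n)$. By Lemma 2.5, it suffices to prove $\xi\le0$.

*Step 3. The averaged points have a common image under $J$.* Choose a free ultrafilter $\mathcal U$ containing $\mathcal N$ such that $\lim_{\mathcal U}\Lambda(s_n)=\xi$. In $\widetilde E$, put
$$z=[z_n]=[s_n],\quad z^+=[z_{n+1}],\quad y_{a,c}=[Y_n(s_n;a,c^2,c)],\quad d=\|z-p\|.$$
The points $Y_n(s_n;a,c^2,c)$ are uniformly bounded and $N_n\to\infty$. Hence
$$z^+-p=(1-\eta)(z-p)+\eta\sum_{a,c\ge1}2^{-a-c}(y_{a,c}-p).\tag{22}$$
By (11), $\|y_{a,c}-p\|\le d$. Since $\mathcal N\in\mathcal U$, we have $\|z^+-p\|\ge d$, and (22) gives equality.

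Pair (22) with $J(z^+-p)$. The left side equals $d^2$. The right side is an average, with positive weights, of numbers not exceeding $d^2$, so each of them equals $d^2$. As $\widetilde E$ is smooth,
$$J(y_{a,c}-p)=J(z^+-p)=J(z-p).$$
Consequently,
$$\lim_{\mathcal U}\Lambda\big(Y_n(s_n;a,c^2,c)\big)=\xi\quad\text{for all integers }a,c\ge1.\tag{23}$$

*Step 4. Selection of the weights.* For each integer $c\ge1$, let $a_c$ be given by Lemma 2.6 with $b=c^2$. By that lemma and (23), there is $n_c$ such that $(a_c+c^2)\varepsilon_{n_c}\le\frac12$ and $v_c=Y_{n_c}(s_{n_c};a_c,c^2,c)$ satisfies
$$\|v_c-Sv_c\|<2M/c,\qquad|\Lambda(v_c)-\xi|<1/c.$$
The sequence $\{v_c\}$ is bounded by (11), so it belongs to $\mathcal A$. For $v\in Fix(S)$, (10) gives
$$c\langle v_c-Wv_c,J(v_c-v)\rangle\le\|v_c-s_{n_c}\|\|v_c-v\|+\tfrac12\|v_c-v\|^2.$$
The right side is bounded in $c$, so (17) holds. Lemma 2.8 gives $\xi=\lim_c\Lambda(v_c)\le0$. Therefore $d_n\to0$, and $\|x_n-\tilde x\|\le d_n/\sigma\to0$. □

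**Remark 3.1.** No speed of convergence of $k_n$ or $\varepsilon_n$ is required. One may always take $\alpha_n=\min\{1,\sqrt{\varepsilon_n}+1/(n+1)\}$ and $e_n=\alpha_n^2$, and $N_n$ may grow arbitrarily slowly.

If $F,g,S$ are Lipschitz, $\beta,\tau$ are small and $e_n>0$, each step needs only finitely many evaluations of the data, $Q$ and $\varphi^{-1}$. Indeed, $R_{\beta F}x$ is then the fixed point of the contraction $y\mapsto Q(x-\beta Fy)$, and similarly for $g$. The operator $I-\Phi$ associated with (9) is Lipschitz and strongly accretive. By (4) and the uniform continuity of $J$, $(1-\lambda)I+\lambda\Phi$ is thus a contraction of $C$ for small $\lambda>0$. The work per step is not bounded in $n$, and we claim no convergence rate.

We next show that, for general data, strict convexity is exactly the condition needed.

**Theorem 3.2.** *Let $E$ be uniformly smooth and not strictly convex. Take $C=E$, $\varphi=I$ and $h=f=0$. There are a Lipschitz accretive $g$ and a linear nonexpansive projection $S$ such that $\Delta\ne\emptyset$ but (19) has no solution. Moreover, under (r1), no sequence given by (18) with $e_n=0$ has a cluster point in $\Delta$.*

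*Proof.* Choose $u,v$ with $v\ne0$ and $\|u\|=\|u\pm v\|=1$, and put $j(x)=\langle x,Ju\rangle$. Then $j(v)=0$, and $\|su+tv\|\le|s|$ whenever $|t|\le|s|$. Hence
$$Sx=j(x)u,\qquad Tx=j(x)u+(|j(x)|-1)v$$
are nonexpansive. With $g=I-T$ we have $\Delta=Fix(S)\cap Fix(T)=\{u,-u\}$. For $\tilde x=\pm u$ and $x=-\tilde x$, the left side of (19) equals $2$.

The maps $S$ and $T$ preserve $j$, and therefore so do $W$ and $Y_n$. Thus $j(x_{n+1})=(1-\eta\alpha_n)j(x_n)\to0$, whereas $|j|=1$ on $\Delta$. □

When $f=g=0$ we have $W=I$, and the proof of Theorem 3.1 does not use $Q$. Taking $\varphi=I$ and using Lemma 2.7, we obtain the following.

**Corollary 3.1.** *Let $C$ be any nonempty closed convex subset of a uniformly smooth Banach space. Let $S:C\to C$ be uniformly continuous and asymptotically pseudocontractive, and let $h:C\to C$ be a contraction. Suppose that $C$ is bounded or $Fix(S)\ne\emptyset$. Then $Fix(S)$ is nonempty and is the range of a sunny nonexpansive retraction $P$ of $C$. Under (r1) and (r2), Algorithm 3.1 with $\varphi=W=I$ converges strongly to the fixed point of $P\circ h$.*

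We finally return to the algorithm of Yao and Zhu [22], with $Q$ in place of $P_C$. Let $\beta_n,\tau_n>0$ and $0<\vartheta_n\le\zeta_n\le1$.

**Algorithm 3.2.** *Choose $x_0\in C$. For $n\ge0$, compute*
$$\begin{cases}s_n=\alpha_nh(x_n)+(1-\alpha_n)Q[\varphi(x_n)-\beta_nf(x_n)],\\ t_n=Q[s_n-\tau_ng(s_n)],\\ w_n=(1-\vartheta_n)t_n+\vartheta_nS^n[(1-\zeta_n)t_n+\zeta_nS^nt_n],\\ \varphi(x_{n+1})=(1-\eta)\varphi(x_n)+\eta w_n.\end{cases}\tag{24}$$

Let $1<r\le2\le q$. The space $E$ is $q$-uniformly convex if its modulus of convexity is at least a positive multiple of $t^q$. It is $r$-uniformly smooth if $\rho_E(t)=O(t^r)$. Put
$$D(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2-\langle x-y,Jy\rangle.$$
If $E$ has both properties, there is $K>0$ such that ([20])
$$K^{-1}B^{2-q}\|x-y\|^q\le D(x,y)\le KB^{2-r}\|x-y\|^r\tag{25}$$
whenever $B>0$ and $\|x\|,\|y\|\le B$.

**Theorem 3.3.** *Let $E$ be $q$-uniformly convex and $r$-uniformly smooth. Assume (C1), (C2) and $\Delta\ne\emptyset$. Suppose that $I-\beta F$ and $I-\tau g$ are nonexpansive, and that $S$ is $k_n$-asymptotically pseudocontractive and uniformly $L$-Lipschitz, $L\ge1$. Assume (r1) and*

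(r4): $0<\liminf\beta_n\le\limsup\beta_n<\beta$ *and* $0<\liminf\tau_n\le\limsup\tau_n<\tau$;

(r5): $\vartheta_n(k_n-1)=o(\alpha_n)$ *and* $\alpha_{n-1}+\alpha_n+\alpha_{n+1}=o(\vartheta_n\zeta_n^{q-1})$;

(r6): *either $\vartheta_n\zeta_n^{2r-1}=o(\alpha_n)$, or $E$ is a Hilbert space and $\limsup\zeta_n<1/(1+\sqrt{1+L^2})$.*

*Then the sequence $\{x_n\}$ given by (24) converges strongly to the solution $\tilde x$ of (19).*

*Proof.* The operators $F$ and $g$ are Lipschitz and accretive, so Step 1 of the proof of Theorem 3.1 applies. We keep its notation and put
$$y_n=Q(z_n-\beta_nFz_n),\qquad u_n=(1-\zeta_n)t_n+\zeta_nS^nt_n.$$
For large $n$, (r4) gives $\|y_n-p\|\le d_n$ and $\|t_n-p\|\le\|s_n-p\|$. In particular, (20) remains valid.

*Step 1. An estimate for $w_n$.* For this step, translate so that $p=0$ and omit the index $n$. Write $T=S^n$ and $v=(1-\zeta)t+\zeta Tu$. Then
$$w=(1-\vartheta/\zeta)t+(\vartheta/\zeta)v,\qquad\|v-u\|\le L\zeta\|t-u\|,\qquad\|u\|\le L\|t\|.$$
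Since $v-t=-\zeta(u-Tu)-\zeta(t-u)$ and $t-u=\zeta(t-Tt)$,
$$\langle v-t,Ju\rangle=-\zeta\langle u-Tu,Ju\rangle-\zeta^2\langle t-Tt,Jt\rangle+\zeta\langle t-u,Jt-Ju\rangle.$$
Also $\frac12\|v\|^2-\frac12\|t\|^2=D(v,u)-D(t,u)+\langle v-t,Ju\rangle$. Therefore
$$\tfrac12\|v\|^2-\tfrac12\|t\|^2\le X+2L^2\zeta(k-1)\|t\|^2,$$
where $X=D(v,u)-D(t,u)+\zeta\langle t-u,Jt-Ju\rangle$.

In a Hilbert space, $X\le-(1-2\zeta-L^2\zeta^2)D(t,u)$. In general, put $e=2\zeta(t-u)$. Then
$$0\le D(t-e,u)=D(t-e,t)+D(t,u)-\langle e,Jt-Ju\rangle.$$
Both $\|e\|$ and $\|v-u\|$ are $O(\zeta^2)\|t\|$. Applying (25) with $B$ a fixed multiple of $\|t\|$, we get
$$X\le D(v,u)+\tfrac12D(t-e,t)-\tfrac12D(t,u)\le O(\zeta^{2r})\|t\|^2-\tfrac12D(t,u).$$
Now use convexity of $\|\cdot\|^2$, (r5) and either alternative in (r6). For some $c_0>0$ and all large $n$,
$$\|w_n-p\|^2\le(1+o(\alpha_n))\|t_n-p\|^2-c_0\frac{\vartheta_n}{\zeta_n}D(t_n-p,u_n-p).\tag{26}$$

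*Step 2. Two consecutive iterations.* As before, (20) and (26) show that all the sequences are bounded. By the lower bound in (25), there is $c_1>0$ such that, for large $n$,
$$d_{n+1}^2\le(1-\gamma_n)d_n^2+\gamma_n\delta_n-c_1\vartheta_n\zeta_n^{q-1}\|t_n-S^nt_n\|^q,\tag{27}$$
with $\gamma_n,\delta_n$ of the form (21). Put $\Gamma_n=1-(1-\gamma_n)(1-\gamma_{n+1})$. Then $\sum_{n\text{ even}}\Gamma_n=\infty$ and
$$d_{n+2}^2\le(1-\Gamma_n)d_n^2+\Gamma_n\max\{\delta_n,\delta_{n+1}\}.$$
In view of Lemma 2.5, let $n\to\infty$ through the even integers with $d_{n+2}^2\ge d_n^2-\Gamma_n$, and let $j\in\{n,n+1\}$. We show that $\limsup\Lambda(s_j)\le0$.

Each iteration increases $d_j^2$ by at most $O(\alpha_j)$. Hence $|d_{j+1}^2-d_j^2|=O(\alpha_n+\alpha_{n+1})$, and (27) and (r5) give
$$\|t_j-S^jt_j\|\to0,\qquad\|w_j-t_j\|\le(1+L)\|t_j-S^jt_j\|\to0.$$
Moreover, $d_{j+1}\le(1-\eta)d_j+\eta\|t_j-p\|+o(1)$, so
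$$d_j-o(1)\le\|t_j-p\|\le\|s_j-p\|\le\|y_j-p\|+o(1)\le d_j+o(1).\tag{28}$$

Put $e=z_j-p$, $e^*=e-\beta(Fz_j-Fp)$, $e'=(1-\beta_j/\beta)e+(\beta_j/\beta)e^*$ and $e''=y_j-p$. Then $\|e^*\|\le\|e\|$. Since $p=Q(p-\beta_jFp)$, (6) gives
$$\|e''\|\le\tfrac12\|e'+e''\|\le\|e'\|\le\|e\|.$$
By (28), (r4) and uniform convexity, $e-e^*\to0$ and $e'-e''\to0$. Thus $y_j-z_j\to0$. The same argument gives $t_j-s_j\to0$. It follows that $z_j,y_j,s_j,t_j$ all differ from $z_n$ by $o(1)$. Since $S$ is uniformly Lipschitz,
$$\|z_n-Sz_n\|\le\|z_n-S^{n+1}z_n\|+L\|S^nz_n-z_n\|\to0.$$

Finally, let $v_n=R_{\beta F}y_n$. The definition of $v_n$, accretivity of $F$, and (5) give
$$\begin{aligned}\|y_n-v_n\|^2&\le\beta\langle Fy_n,J(y_n-v_n)\rangle\\&\le\beta\big(\|Fy_n-Fz_n\|+\|y_n-z_n\|/\beta_n\big)\|y_n-v_n\|.\end{aligned}$$
So $y_n-R_{\beta F}y_n\to0$, and likewise $t_n-R_{\tau g}t_n\to0$. Hence $z_n-Wz_n\to0$. Lemma 2.8 gives $\limsup\Lambda(z_n)\le0$ along our subsequence, and therefore $\limsup\Lambda(s_j)\le0$.

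By Lemma 2.5, $d_{2n}\to0$. Then (27) gives $d_{2n+1}\to0$, and so $x_n\to\tilde x$. □

**Remark 3.2.** Theorem 3.3 contains [22, Theorem 3.1]. There $E$ is a Hilbert space, so $q=r=2$, and strong monotonicity of $\varphi$ gives (C2). If $f$ is $\alpha$-inverse strongly $\varphi$-monotone, then $I-\beta F$ is nonexpansive for $\beta=2\alpha$. The hypotheses on $g$ make $I-\tau g$ nonexpansive for $\tau=2(\varrho-\gamma L_1^2)/L_1^2$. The parameter restrictions of [22] then imply (r4)–(r6). Weak continuity of $\varphi$, strong monotonicity of $g$ and summability of $k_n-1$ are not needed.

**Corollary 3.2.** *Let the space and operators be as in Theorem 3.3, with $q<2r$. This includes $E=L^p$ for $1<p<4$. However slowly $k_n$ tends to $1$, there are $\alpha_n,\vartheta_n,\zeta_n$, depending only on $q$, $r$ and $\{k_n\}$, for which Algorithm 3.2 under (r4) converges strongly to the solution of (19).*

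*Proof.* Fix $s\in(q,2r)$ and put
$$b_i=\min\big\{1,\max\{(k_i-1)^{1/(2r-1)},\,i^{-1/(2r)}\}\big\},$$
$$\vartheta_n=\zeta_n=\sup_{i\ge1}2^{-|n-i|}b_i,\qquad\alpha_n=\zeta_n^s.$$
Then $\zeta_n\to0$ and $\frac12\le\zeta_{n+1}/\zeta_n\le2$. For large $n$ we also have $\alpha_n\ge1/n$ and $k_n-1\le\zeta_n^{2r-1}$. Hence (r1), (r5) and (r6) hold. For $L^p$ one has $q=\max\{p,2\}$ and $r=\min\{p,2\}$, so $q<2r$ exactly when $1<p<4$. □

We do not know whether Corollary 3.2 extends to $p\ge4$. Theorem 3.1 applies for all $1<p<\infty$.
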